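# Tiered Local Search for User Association and Wireless Bandwidth Allocation in Hierarchical Federated Learning: Restricted Assignment Below Factor Two in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint user association and bandwidth allocation for hierarchical federated learning with any number of edge servers. When a user has the same upload time at every server that covers it, minimizing the length of a round contains the restricted assignment problem of scheduling theory. For that problem, no polynomial-time algorithm with a constant ratio below 2 has been found since the 2-approximation of 1990. We design the tiered local search (TLS) algorithm and prove that it achieves the ratio $2-10^{-9}$ in deterministic polynomial time, for arbitrary job sizes and eligibility sets. We then obtain a constant ratio below 2 for the length of a round with arbitrary computing times and edge-to-cloud delays. In contrast, equal bandwidth allocation admits no constant ratio unless P = NP.

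## I. Introduction

In hierarchical federated learning (HFL), mobile users upload local models to edge servers, which aggregate them and report to a cloud server [1]. A round ends when the last model arrives. Its length therefore depends on which server each user joins and on how each server divides its bandwidth.

Gau, Wang and Liu [2] found an optimal association in polynomial time for two edge servers under equal bandwidth allocation. For more servers they gave a heuristic, combined with optimal bandwidth allocation for a fixed association. Their work leaves open what can be guaranteed when the number of servers is arbitrary.

This question leads to a classical barrier. Without computing times and edge-to-cloud delays, the joint problem is makespan minimization on unrelated machines. Lenstra, Shmoys and Tardos [3] gave a 2-approximation. Azar, Panigrahi and Vardi [4] recently ruled out every smaller constant in polynomial time under the Almost-Exponential Time Hypothesis. Some structure in the upload times is thus necessary. We consider the case in which each user has its own upload time and its own set of reachable servers. In scheduling this is called restricted assignment, and beating 2 for it in polynomial time is a long-standing open problem [5], [6], [7].

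Our main contributions are as follows.

- We give a deterministic polynomial-time $(2-10^{-9})$-approximation for restricted assignment. To our knowledge, it is the first polynomial-time algorithm with a constant ratio below 2 that needs no assumption on sizes or eligibility sets.
- We derive a constant ratio below 2 for joint association and bandwidth allocation in this model, with arbitrary computing times and edge-to-cloud delays.
- We show by an elementary reduction that equal bandwidth allocation admits no comparable guarantee.

Section II reviews related work. Section III gives the model and the theorems. Section IV develops the plans used by the TLS algorithm, and Section V presents and analyzes the algorithm. Section VI concludes.

## II. Related Work

Restricted assignment is NP-hard to approximate below $3/2$ [3]. The best previous polynomial-time ratio for $N$ machines is $2-1/N$ [8]. Svensson [5] showed that the optimal *value* can be estimated within $33/17+\delta$. Jansen and Rohwedder [6] found schedules within $11/6+\delta$ in quasi-polynomial time. Polynomial-time ratios below 2 are known in special cases, including two eligible machines per job [9] and two job sizes [7], [10], [11].

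We build on several earlier ideas. Alternating-tree search comes from Haxell [12] and Asadpour, Feige and Saberi [13]. Truncated job weights, and the accounting for small jobs that cannot leave the search tree, follow [5], [6]. Geometric growth, lazy updates, and crediting an augmenting path to the earliest possible layer come from Annamalai, Kalaitzis and Svensson [14]. The matroid view of these paths follows [7], [15].

Arbitrary sizes create a further difficulty. Replacing a job by a slightly larger one may require clearing small jobs, and one augmenting path may need arbitrarily many such clearings. Our new tool is a hierarchy of tiers that shortens these paths while limiting their competition for space. We also compare with an integral optimum, which allows us to enumerate the remaining branching steps.

Equal bandwidth allocation is related to matching with pair-dependent bounds, for which Rosner and Tamir [16] give hardness and approximation results.

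## III. System Models and Problem Formulation

There are $M$ users and $N$ edge servers. As in [2], user $m$ computes for time $\alpha_m\ge0$ and needs time $\beta_{m,n}/\theta_m$ to upload to server $n$ with a fraction $\theta_m$ of its bandwidth. Server $n$ needs time $d_n\ge0$ to reach the cloud. Let $A_n$ be the set of users associated with server $n$. We minimize the HFL latency
$$\max_{n}\max_{m\in A_n}\Big[\alpha_m+\frac{\beta_{m,n}}{\theta_m}+d_n\Big]\quad\text{subject to}\quad\sum_{m\in A_n}\theta_m\le1,\ \forall n. \tag{1}$$

In the *coverage model*, user $m$ can reach a nonempty set $C_m$ of servers, and $\beta_{m,n}=\beta_m>0$ for all $n\in C_m$. This holds, for example, when servers have equal bandwidth and each user controls its power to meet its own target signal-to-noise ratio.

In *restricted assignment*, user $m$ has a size $p_m$ and must join a server in $C_m$. The goal is to minimize the largest total size on a server. All data are rational, and $\epsilon=10^{-9}$ throughout.

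**Theorem 1:** There is a deterministic polynomial-time algorithm that, given a restricted assignment instance, either finds an association with maximum load at most $2-\epsilon$ or correctly reports that none has maximum load at most 1. Consequently, restricted assignment has a polynomial-time $(2-\epsilon)$-approximation.

We prove Theorem 1 in Sections IV and V.

**Theorem 2:** In the coverage model, problem (1) has a deterministic polynomial-time $(2-\epsilon/4)$-approximation.

*Proof:*

1. Guess a deadline and scale it to 1. Delete servers with $d_n\ge1$, and delete $n$ from $C_m$ if $\alpha_m+\beta_m+d_n>1$. Reject the guess if some $C_m$ becomes empty. Set $p_m=\beta_m/(1-\alpha_m)$, and give each server $n$ an extra user of size $d_n$ that can join only $n$.

2. If the deadline is achievable, then $\theta_m\ge\beta_m/(1-\alpha_m-d_n)\ge p_m/(1-d_n)$ for $m\in A_n$. Hence the new instance has an association with maximum load at most 1.

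3. Theorem 1 then gives an association with $S_n:=\sum_{m\in A_n}p_m\le2-\epsilon-d_n$. Put $\theta_m=p_m/S_n$. The latency of user $m$ is $\alpha_m+(1-\alpha_m)S_n+d_n$. If $S_n\ge1$, this is at most $S_n+d_n\le2-\epsilon$. Otherwise it is at most both $1+d_n$ and $(1-d_n)+2-\epsilon$, and hence at most their average $2-\epsilon/2$.

4. The optimum lies in $[T_0,MT_0]$, where $T_0=\max_m\min_{n\in C_m}(\alpha_m+\beta_m+d_n)$. Trying deadlines spaced by the factor $1+\epsilon/8$ completes the proof. ∎

Equal bandwidth allocation imposes $\theta_m=1/|A_n|$ for $m\in A_n$.

**Theorem 3:** For every fixed $\delta>0$, the latency under equal bandwidth allocation is NP-hard to approximate within $M^{1-\delta}$, even in the coverage model with $\alpha=d=0$.

*Proof:*

1. Given a 3-SAT formula, create a server for each literal. Each variable has one user with $\beta_m=1$ that reaches its two literals. Each clause has $K$ users with $\beta_m=1/M$ that reach its literals.

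2. If the formula is satisfiable, put variable users on false literals and clause users on true literals. The latency is 1. Otherwise, in every association, some clause has variable users on all its literals. One of these users has latency at least $K/3$. Take $K$ to be a sufficiently large power of the formula size. ∎

## IV. States and Plans

Assume that an association $\pi^*$ with maximum load at most 1 exists. In particular, all sizes are at most 1. Apart from this, $\pi^*$ is used only in Lemma 4. Fix
$$D=60,\quad \phi=10^{-7},\quad \kappa=\epsilon/2,\quad \gamma=\kappa/(20D),\quad \mu=\kappa\phi\gamma .$$

### A. States

A user is *small* if $p_m\le0.6$, *medium* if $0.6<p_m\le0.7$, and *big* otherwise. Users are admitted one at a time, and we ignore those not yet admitted.

Small and medium users are placed directly on servers. Let $b_n$ be their total size on server $n$. Big users occupy slots. Server $n$ has a slot of size $\sigma_n\in\{0,0.9,1\}$, where 0 means no slot. Slot $(n,\sigma)$ accepts a big user $m$ if $n\in C_m$ and $p_m\le\sigma$. We maintain two properties:

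- The *load* $\ell_n=b_n+\sigma_n$ is at most $2-\epsilon$.
- The set $V$ of current slots can be perfectly matched with the big users.

Sets of slots that can be matched to distinct big users form a transversal matroid. Let $r$ be its rank function. The set $V$ is a basis.

A small or medium user $m$ *fits* on $n$ if $\ell_n+p_m\le2-\epsilon$. The *weight* of user $m$ is $\min(p_m,0.7)$. Thus server $n$ has weight $z_n=b_n+0.7$ if it has a slot, and $z_n=b_n$ otherwise. It is *crowded* if $z_n\ge1.02$. We write $\ell(P)$ and $z(P)$ for sums over a set $P$.

### B. The recursive task

The core procedure is `Relieve`$(P)$. It is called on a nonempty set of servers satisfying
$$z(P)\ge(1+\kappa)|P|. \tag{2}$$
It never adds load to a server in $P$. It returns as soon as it sees that $\ell(P)$ has dropped by $\mu|P|$. A drop in weight is at most the corresponding drop in load, so whenever the call takes a further step,
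$$z(P)\ge(1+\kappa-\mu)|P|. \tag{3}$$
Within a call we write $g=\gamma|P|$. Then $\mu|P|=\kappa\phi g$.

### C. Plans

Fix a call. A *plan* $Q$ is a set of pending *items* of two types.

A **transfer** $(m,n)$ proposes moving a medium user $m$ to another server $n\in C_m\setminus P$, its *receiver*.

A **request** $(n,\tau)$ proposes a slot of size $\tau>\sigma_n$ on a server $n\notin P$. It is *narrow* if $\tau=0.9$. If $\tau=1$, it carries a *list* that gives some small users $m$ on $n$ an *outlet* in $C_m\setminus(P\cup\{n\})$. Such a request is designated as one of two kinds:

- *Easy:* the unlisted small users on $n$ have total size at most $0.25$.
- *Hard:* they have total size at most $0.95$, and every medium user on $n$ has a transfer. The request *owns* these transfers.

Every transfer is either owned or concerns a user on $P$. Each user has at most one transfer, and each server has at most one request. The server of a transfer is its receiver, and $S(Q)$ denotes the set of servers of all items.

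All items other than easy requests are *special*. Special items must have distinct servers.

The *planned slot size* of a server outside $P$ is 0 if it is a receiver. Otherwise it is $\tau$ if the server has a request $(n,\tau)$, and $\sigma_n$ if it has none. The *value* of the plan is
$$R(Q)=r(\text{planned slots outside }P)+\#\{\text{medium users outside }P\text{ or having a transfer}\}.$$
In particular, $R(\emptyset)$ counts the medium and big users outside $P$. Each unit increase of $R(\emptyset)$ lowers $\ell(P)$ by at least $0.6$.

A call stores its plan in disjoint *tiers* $Q_1,Q_2,\ldots$ such that each $Q_{\le i}=Q_1\cup\dots\cup Q_i$ is a plan. Write $R_i=R(Q_{\le i})$ and $R_0=R(\emptyset)$.

The argument of every recursive call will contain $P$ and all servers of the caller's plan. The caller's items stay frozen until that call returns. Hence the sets $P\cup S(Q_{\le i})$, over all $i\ge0$ and all active calls, form a chain under inclusion.

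### D. Carrying out items

The routine `Settle` works on all tiers of the current call. It first deletes the transfers and list entries of users that have left their servers. It then applies the following rules as long as possible.

1. If the user of a transfer fits on its receiver, move it and delete the transfer.
2. If a request $(n,\tau)$ satisfies $b_n+\tau\le2-\epsilon$, delete it together with its list and the transfers it owns. If $n$ has a slot, enlarge it to $\tau$. Otherwise, *insert* the slot $e=(n,\tau)$.

To insert $e$, take the unique circuit of $V+e$ and the smallest set in the chain that contains the server of a circuit element. Remove such an element from $V+e$. If there is no such set, remove $e$. The result is again a basis.

No small user enters the server of a request before the final phase in Section V-C, and no medium user enters the server of a hard request. Thus `Settle` leaves a plan, which we call *settled*.

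**Lemma 1:** A server on which some small user does not fit is crowded. In a settled plan $Q$:

(a) Every $n\in S(Q)$ has $z_n>1-\epsilon$.

(b) If the server of a request is not crowded, then $\tau=1$, the server has no slot, and it holds at most one medium user.

(c) If a receiver is not crowded, then its slot has size 1 and the user of the transfer has size greater than $0.67$.

*Proof:*

1. If a user of size $p$ does not fit on $n$, then $z_n>1.7-\epsilon-p$. If also $\sigma_n\ne1$, then $z_n>1.8-\epsilon-p$. This proves the claims about small users and receivers.

2. A remaining request has $b_n>2-\epsilon-\tau\ge1-\epsilon$. Its server is crowded if $\tau=0.9$, if it has a slot, or if it holds two medium users. ∎

**Lemma 2:** No step of `Settle`, in this call or in a descendant call, decreases any $R_i$. Neither does moving a small user.

*Proof:*

1. No medium user enters $P$. A transfer of a user on $P$ is deleted only after that user has left. Deleting a transfer or enlarging a slot cannot shrink a planned slot. It remains to consider the insertion of $e=(n,\tau)$.

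2. Let $X=P\cup S(Q_{\le i})$ after the request has been deleted, and let $V'$ be the set of slots outside $X$ before the insertion. If $n\in X$, the removed slot lies in $X$, and the planned slots do not change.

3. Suppose $n\notin X$. If the circuit meets $X$, the removed slot lies in $X$, so the slots outside $X$ become $V'+e$. Otherwise the circuit lies in $V'+e$, and removing one of its elements preserves the span. In both cases the new slots outside $X$ span $V'+e$. The rank term therefore does not decrease, whether or not $e$ was a planned slot of $Q_{\le i}$. ∎

### E. Decomposing and extending plans

**Lemma 3:** Let $Q$ and $Q\cup Q'$ be plans, with $Q\cap Q'=\emptyset$. In polynomial time one can find at least $R(Q\cup Q')-R(Q)$ disjoint subsets of $Q'$, called *trees over $Q$*, with the following properties.

(a) Adding any $t$ trees to $Q$ gives a plan of value at least $R(Q)+t$.

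(b) All items in the trees have distinct servers.

(c) If the requests of a tree own $h$ transfers, at most $h+1$ of its requests are on servers without a slot.

*Proof:*

1. Take maximum matchings $\nu$ and $\nu'$ of big users to the planned slots of $Q$ and $Q\cup Q'$, viewed as matchings to servers. Consider the paths in $\nu\triangle\nu'$. Call a path *positive* or *negative* if flipping it increases or decreases $|\nu|$.

2. We form a forest. Its roots are the positive paths and the transfers in $Q'$ of users on $P$. The children of a path are the requests of $Q'$ at its $\nu'$-matched servers. The children of a request are the transfers it owns. A receiver is unmatched in $\nu'$. If it is matched in $\nu$, the path ending there is the child of its transfer.

3. A path has at most one endpoint that is a server matched only in $\nu$, and a positive path has none. So every object has at most one parent, and roots have none. Discard each root that has a negative path among its descendants. Since $R(Q\cup Q')-R(Q)$ is the number of roots minus the number of negative paths, enough roots remain. The items in the subtree of a remaining root form a tree.

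4. Flip $\nu$ along all paths belonging to any $t$ trees. This uses only slots provided by $Q$ or by their requests, and it frees all their receivers. Each root adds one to the value, which proves (a).

5. Servers of included requests are matched in $\nu'$, so they are not receivers. This proves (b). Such a server without a slot is unmatched in $\nu$, and each path has at most one server unmatched in $\nu$. A tree has at most $h+1$ paths, which proves (c). ∎

**Lemma 4:** Suppose that (3) holds and that the small users on $P$ which $\pi^*$ assigns outside $P$ have total size at most $2g$. Let $Q$ be a plan with at most $Dg$ special items and $R(Q)\le R(\emptyset)+g$. Let $Z$ be a set of at most $g$ servers. Then one can find, in polynomial time, a tree over $Q$ with at most $D$ special items and no outlet in $Z$.

*Proof:*

1. *The search.* For $n\notin P$, let $u_n$ be the total size of the small users $m$ on $n$ with $C_m\subseteq P\cup Z\cup\{n\}$. A new request of size 1 lists all other small users on $n$, with arbitrary outlets outside this set.

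   Enumerate all ways to add at most $D$ special items to $Q$ and obtain a plan. For each, also add an easy request on every server $n\notin P$ that has no request, $\sigma_n<1$ and $u_n\le0.25$. If the value increases, Lemma 3 gives the required tree. Adding easy requests never lowers the value, so it suffices to prove that a suitable tree exists.

2. *Traces.* Fix a perfect matching of the big users to $V$. Start a *trace* at every medium or big user on $P$ that $\pi^*$ assigns outside $P$. If a trace contains $m$ and $n=\pi^*(m)\notin P$, we say that $m$ *visits* $n$. The big user currently on $n$, if any, becomes a child of $m$.

   The visit is *critical* if $p_m>0.9$, $\sigma_n<1$, $n$ has no request, and $u_n>0.25$. In that case the medium users on $n$, of which there are at most three, also become children of $m$.

   Since $\pi^*$ puts at most one medium or big user on each server, the traces are disjoint rooted trees and no server is visited twice.

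3. *Lost traces.* A trace is *lost* if it contains a user that $\pi^*$ assigns to $P$, has at least five critical visits, or has a critical visit with $u_n>0.95$.

   At a critical visit, $\pi^*$ moves small users of total size at least $u_n-0.1>0.15$ from $n$ into $P\cup Z$. A medium user other than the root has weight above $0.6$ and follows a critical visit. Hence each lost trace accounts for weight at least $0.7$ that is currently outside $P$ and that $\pi^*$ assigns to $P\cup Z$. Different traces account for different users.

4. *Counting.* Each root has weight at most $0.7$, and $\pi^*$ puts weight at most $|P|+|Z|$ on $P\cup Z$. If $v_0$ traces are not lost, then
$$|P|+|Z|\ge z(P)-2g-0.7v_0 .$$
By (3), $z(P)-|P|\ge\kappa|P|/2=10Dg$. Thus $v_0\ge(10D-3)g$. Discard the traces that visit the server of a special item of $Q$ or whose root already has a transfer. There remain $v\ge(8D-3)g\ge2(D+1)g>0$ traces.

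5. *A comparison plan.* Build $Q^*$ from the visits in the remaining traces. If the visitor $m$ of $n$ is medium, add the transfer $(m,n)$. If it is big, $p_m>\sigma_n$, and $n$ has no request, add a request. This request is narrow if $p_m\le0.9$, hard if the visit is critical, and easy otherwise. Then $Q\cup Q^*$ is a plan.

   One trace contributes at most 4 hard requests and 13 transfers. Narrow requests occur only at its leaves, of which there are at most 13. So $Q^*$ has at most $30v$ special items.

6. *Its value.* Match the big users of these traces as in $\pi^*$. Any existing request they meet is easy and so has size 1. Keep every other big user outside $P$ on its present server, unless that server is a receiver of $Q$. This gives
$$R(Q\cup Q^*)\ge R(\emptyset)+v-Dg\ge R(Q)+v/2 .$$
By Lemma 3, $Q^*$ contains at least $v/2$ trees over $Q$. One of them has at most $60=D$ special items. ∎

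## V. The Tiered Local Search Algorithm

A tree from Lemma 4 may have many easy requests. Most are on crowded servers, which recursive calls can relieve. However, we cannot choose which requests survive these calls, and the survivors of many trees may all need the same few outlets.

We therefore shorten trees in stages. Each tier keeps some trees with well-spread outlets and obtains more from the next tier. Many repetitions are affordable for long trees, because they lead to recursive calls on much larger sets, which have less recursion below them.

Define $s_0=1$ and, for $i\ge1$,
$$s_i=2^{2^i},\quad g_i=2^{-i}g,\quad k_i=\lfloor g_i\rfloor+1,\quad L_i=s_i+2D+1,\quad c_i=2L_i+2 .$$
Let $I\ge1$ be the least index with $s_I\ge N$. The *demand* of a tier on a server is the total size of its listed users that have this server as outlet.

### A. The procedures

Algorithm 1 gives the pseudo code. The stopping rule of Section IV-B applies after every step, and a returning call discards its plan.

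**Algorithm 1.** `Relieve`$(P)$

1. Scan the small users $m$ on $P$. Whenever possible, list $m$ with an outlet in $C_m\setminus P$ whose listed total is still below 1.
2. If the listed size is at least $g$, run `Drain` with this list and the empty plan.
3. Otherwise discard the list. Run `Build`(1) and `Shorten`(0), prepare the trees as in Section V-C, and run `Drain`.

`Build`$(i)$

1. Set $Q_i\leftarrow\emptyset$ and $t_i\leftarrow R_{i-1}+k_i$.
2. While $R_i<t_i$:
   - If $i=I$, add to $Q_I$ one tree found by Lemma 4 for $Q=Q_{\le I}$. Here $Z$ consists of the servers on which some tier $j<I$ has demand at least $c_j$. If the search fails, report that $\pi^*$ does not exist.
   - If $i<I$, run `Build`$(i+1)$ and `Shorten`$(i)$. Move trees to $Q_i$ as in Section V-B, and discard the rest of $Q_{i+1}$.

`Shorten`$(i)$: repeat the following steps.

1. Run `Settle`.
2. Using Lemma 3, cut $Q_{i+1}$ down to $\max(0,t_{i+1}-R_i)$ trees over $Q_{\le i}$.
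3. If at most $k_{i+1}s_i/(8D)$ servers of $S(Q_{i+1})$ are crowded, stop.
4. Call `Relieve`$(P\cup S(Q_{\le i+1}))$.

`Drain`: repeat the following steps.

1. Alternate between running `Settle` and moving one listed user that fits on its outlet, until nothing changes.
2. Call `Relieve`$(P\cup W)$, where $W$ consists of the servers of the plan and the outlets of the remaining listed users.

### B. Moving trees between tiers

By Lemmas 2 and 3, `Shorten`$(i)$ maintains $R_{i+1}\ge t_{i+1}$. So its second step is always possible, and it keeps at most $k_{i+1}$ trees.

We say that the run *gains* if $R_i$ has risen by at least $k_{i+1}/(4D)$ since `Build`$(i+1)$ began. A tree is *compact* if it has at most $D$ special items and fewer than $s_i$ crowded servers. By Lemmas 1(b) and 3(c), a compact tree has at most $2D+1$ other servers.

Every tree added to a tier will have at most $D$ special items. Each raises the tier's value by at least one, and additions stop when the target is reached. Hence at most $k_i$ trees are added during a run of `Build`$(i)$, and at most $k_i-1\le g_i$ have been added at the start of any iteration.

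**Lemma 5:** If a run of `Shorten`$(i)$ does not gain, it leaves at least $k_{i+1}/(8D)$ compact trees.

*Proof:* Write $k=k_{i+1}$. More than $k-k/(4D)$ trees remain, with at most $Dk$ special items in total. At most $Dk/(D+1)\le k-k/(2D)$ of them have more than $D$ special items. At most $k/(8D)$ have $s_i$ or more crowded servers. ∎

We use the following form of the Beck–Fiala rounding theorem [17], [18]. Given a nonnegative matrix $A$ with column sums at most $t$ and a vector $y$ with entries in $[0,1]$, one can find in polynomial time a 0–1 vector $\hat y$ with $\|A\hat y-Ay\|_\infty\le t$.

Let $1\le i<I$. If `Shorten`$(i)$ gains, we move no tree. Otherwise we form a matrix with one column per compact tree. It has one row per server, recording each tree's demand on that server, and one row of ones. Its column sums are at most $2L_i+1$. We round the vector whose entries all equal $1/(2c_{i+1})$. If no tree is selected, we select an arbitrary compact tree. We then add selected trees to $Q_i$ until they are exhausted or $R_i\ge t_i$.

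**Lemma 6:**

(a) Tier $i$ has demand at most $2c_i$ on every server.

(b) For $i<I$, a run of `Build`$(i)$ has at most $64Dc_ic_{i+1}$ iterations.

(c) If $\pi^*$ exists, every search in `Build`$(I)$ succeeds.

*Proof:*

1. For tier $I$, (a) holds because the total size of all users is at most $2N\le2c_I$. For $i<I$, use downward induction. The selected trees have demand at most $1+(2L_i+1)=c_i$ on each server. When their lists were created, tier $i$ had demand below $c_i$ on each of their outlets, and tier $i$ has not grown since. This proves (a).

2. Suppose there are $k'$ compact trees, and let $x=k'/(2c_{i+1})$. At least $\max(1,x-c_i)\ge x/(2c_i)$ trees are selected. By Lemma 5, every iteration except possibly the last raises $R_i$ by at least $k_{i+1}/(32Dc_ic_{i+1})$. Since $k_i\le2k_{i+1}$, (b) follows.

3. We check the hypotheses of Lemma 4. The initial scan listed size less than $g$, so fewer than $g$ outlets reached total 1. Outside $P$, an unlisted small user can join only those outlets. Hence $\pi^*$ moves small users of total size at most $2g$ out of $P$.

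4. At a search there are at most $D\sum_jg_j\le Dg$ special items. Also $|Z|\le\sum_{j<I}2L_jg_j/c_j\le g$. Finally, $t_{j+1}\le t_j-1+k_{j+1}$, so $R_I\le t_I-1\le R_0+\sum_j(k_j-1)\le R_0+g$. ∎

### C. The final phase

If `Shorten`(0) gains, then $\ell(P)$ has dropped by at least $0.6k_1/(4D)>\mu|P|$, and the call has returned. Otherwise there are $k'\ge k_1/(8D)$ compact trees. Since $s_0=1$, none of their servers is crowded.

By Lemma 1, each of their requests has size 1, is on a server without a slot, and owns at most one transfer. Call a request *inner* if it owns a transfer at this moment, and *terminal* otherwise. By Lemma 3(c), each tree has at most one terminal request. Two bounds follow.

- The server of an inner request holds a medium user larger than $0.67$. Its small users therefore have total size below $0.35$.
- On the server of a terminal request, all unlisted users together have size at most $0.95$. Indeed, a hard terminal request has no medium user, and an easy one has at most one.

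We prepare the trees in two steps.

*Separating the trees.* Draw an arc from tree $T$ to another tree $T'$, weighted by the size that the terminal list of $T$ sends to request servers of $T'$. The total arc weight is at most $2k'$. Color the trees one by one with 200 colors, always adding the least monochromatic weight. The monochromatic weight is then at most $k'/100$. So at least half of the trees send at most $0.02$ within their own color.

Keep those that belong to the best color, and discard all other trees. Their number $k''$ satisfies
$$k''\ge k'/400\ge g/(6400D).$$
Delete the lists of inner requests. From each terminal list, delete the entries whose outlet is a request server of another kept tree. The unlisted size at each terminal request is now at most $0.97$.

*Using a tree's own servers.* At each terminal request, move the listed users whose outlets are inner request servers of the same tree, one at a time. Stop when $b_n\le1-\epsilon$ or no such user remains. Since $b_n<1.02$ initially, less than $0.63$ is moved. These users fit, and every inner request server now has small users of total size below $0.98$.

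After the next `Settle`, no remaining outlet is the server of a request. We run `Drain` on the kept trees, whose union we denote by $Q$.

**Lemma 7:** Whenever this run of `Drain` makes a recursive call, at least $k''/2$ terminal requests remain. Each has listed users of total size at least $0.02$.

*Proof:*

1. Each receiver starts with a slot of size 1, so $b_n\le1-\epsilon$ while it keeps the slot. If it loses the slot, `Settle` disposes of the transfer before any further small user enters. Thus every remaining receiver has a slot.

2. An inner request is carried out once its medium user has left, because then $b_n<0.98$. Thus every remaining inner request still owns a transfer.

3. Bound the rank by the number of planned slots. Then $R(Q)-R_0$ is at most the number of requests, plus the number of transfers from $P$, minus the number of receivers. By step 2, this equals the number of terminal requests.

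4. Initially $R(Q)\ge R_0+k''$, and $R(Q)$ never decreases. The call has not returned and $0.6k''/2>\mu|P|$, so $R_0$ has risen by less than $k''/2$. This proves the first claim. A remaining terminal request has $b_n>1-\epsilon$ and unlisted size at most $0.97$, which proves the second. ∎

### D. Correctness and computational complexity

**Lemma 8:** Every recursive call has the form `Relieve`$(P\cup W)$ with $W\cap P=\emptyset$ and $|W|\ge\phi g$, and it satisfies (2). A call made by `Shorten`$(i)$ has $|W|\ge\phi g\sqrt{s_i}$.

*Proof:*

1. By Lemma 1, every server of $W$ has weight above $1-\epsilon$, and every outlet in `Drain` is crowded. We show that at least $\phi|W|$ servers of $W$ are crowded, and verify the size bounds along the way.

2. Consider `Drain` with the empty plan. Listed size at least $g/2$ remains, since otherwise the call would have returned. Each outlet has less than 2 of it. So $|W|\ge g/4$, and all of $W$ is crowded.

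3. Consider `Shorten`$(i)$, and write $k=k_{i+1}$. More than $ks_i/(8D)$ servers are crowded. Tier $i+1$ has at most $(2D+1)k$ other servers, by Lemmas 1(b) and 3(c). Since $g_js_j$ at least doubles with $j$, the lower tiers have at most
$$\sum_{j=1}^{i}g_jL_j\le(8D+8)ks_i$$
servers. The crowded fraction is therefore at least $1/(1+88D^2)>\phi$. Moreover, $|W|\ge2^{-i}s_ig/(16D)\ge\phi g\sqrt{s_i}$.

4. Consider the final phase. By Lemmas 6(a) and 7, there are at least $0.01k''/(2c_1)=k''/50400$ outlets. There are at most $121k''$ other servers, so the crowded fraction exceeds $\phi$. Also $|W|\ge k''/2\ge\phi g$.

5. In every case $z(W)\ge(1+0.02\phi-\epsilon)|W|=(1+2\kappa)|W|$. Adding (3) and using $\kappa|W|\ge\kappa\phi g=\mu|P|$ gives (2) for $P\cup W$. ∎

**Lemma 9:** `Relieve` terminates in polynomial time.

*Proof:*

1. We use induction on $N-|P|$, so each recursive call either achieves its load reduction or ends the algorithm with a report. Consider one run of `Shorten` or `Drain`. During it, $W$ only shrinks.

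   Let $\Psi$ be $\ell(W)$ plus the sizes of all pending requests and transfers. In `Drain`, also include the sizes of the listed users. Since $2c_1=504$, we have $\Psi\le510|W|$. No step increases $\ell(P)+\Psi$, and each recursive call lowers it by at least $\mu(|P|+|W|)$. Meanwhile $\ell(P)$ drops by less than $\mu|P|$ until the call returns.

   Hence, for every $x>0$, the run makes at most $C=2+1020/\mu$ calls with $x\le|W|<2x$.

2. By Lemma 6(b), one call of `Relieve` runs `Shorten`$(i)$ at most $\prod_{j=1}^{i}64Dc_jc_{j+1}$ times. This is at most $s_i^{a}$ for an absolute constant $a$, because $s_{j+1}=s_j^2$ for $j\ge1$. It runs `Drain` at most once. Since $s_{I-1}\le N$, the work outside recursive calls is polynomial.

3. By Lemma 8, the arguments $P'$ of its direct recursive calls satisfy
$$\sum_{P'}\Big(\frac{|P|}{|P'|}\Big)^{K}\le2C\sum_{i\ge0}s_i^{a}\sum_{h\ge0}\big(1+\phi\gamma2^h\sqrt{s_i}\big)^{-K}.$$
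The right side does not depend on the instance. It is finite for $K\ge2a+1$ and tends to zero as $K\to\infty$. Fix an absolute constant $K$ for which it is at most $1/2$.

4. By induction, the total number of calls, including this one, is at most $1+(N/|P|)^K\le2(N/|P|)^K$. Each call does polynomial work of its own. ∎

*Proof of Theorem 1:*

1. Reject the instance if some size exceeds 1. Otherwise start from the empty state and admit the users one at a time.

2. To admit a small user $m$, choose any $n\in C_m$. While $m$ does not fit on $n$, that server is crowded, so we may call `Relieve`$(\{n\})$. At most $2/\mu$ calls are needed.

3. To admit a medium or big user $m$, create an auxiliary server with two auxiliary users of size $0.45$ that can join no other server. Among the original users, only $m$ may join it. Put $m$ there, in a slot of size 1 if $m$ is big. The server has load at most $1.9$ and weight at least $1.5$, and $\pi^*$ extends to the enlarged instance. Call `Relieve` on this server. Its load can drop only through the departure of $m$ or its slot. Then delete the auxiliary server and users.

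4. By Lemmas 8 and 9, all calls are legal and the total time is polynomial. By Lemma 6(c), a search fails only if $\pi^*$ does not exist. If none fails, matching the big users to $V$ gives an association with maximum load at most $2-\epsilon$.

5. For the approximation, scale the sizes to positive integers. Binary search finds an integer target $T$ that is accepted while $T-1$ is rejected. Then $T$ is at most the optimum, and the association found has maximum load at most $(2-\epsilon)T$. ∎

## VI. Conclusion

We have shown that restricted assignment can be approximated within a constant below 2 in deterministic polynomial time. The same holds for joint user association and bandwidth allocation in the coverage model, with any number of edge servers and arbitrary computing times and edge-to-cloud delays. Under the hypothesis used in [4], this guarantee cannot be extended to arbitrary upload times.

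The improvement over 2 is tiny and the exponent of the running time is very large, so the TLS algorithm is not intended for deployment. Future work includes reaching the ratio $11/6$ of [6] in polynomial time and treating upload times that vary across servers by a bounded factor.
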